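# Does Regret-Based Local Search on Matroids Terminate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The interactive local search of Benabbou, Leroy, Lust and Perny (2021a) moves between the bases of a matroid according to minimax regret, and any base it returns has max regret at most a given tolerance δ. We ask whether it always returns one. For δ > 0 it does not. On spanning trees with weighted sums of two criteria, it can cycle or run for exponentially many moves, and deciding whether it stops without asking a query is PSPACE-complete. For additive utilities, a class of matroids closed under direct sums guarantees termination exactly when its members are direct sums of uniform matroids.

We then show that, for additive utilities and more generally for matroid valuations, the search obeys the rules of a cup game. Consequently, in rank $r$, loosening the stopping test by a factor $2+\ln r$ forces termination within $2r-1$ moves. A logarithmic factor is necessary for valuations. For additive utilities we only prove that factors below 3/2 are insufficient.

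## Introduction

Local search usually terminates because every move improves the objective and there are finitely many solutions. The remaining question is its duration. For several classical methods, predicting the course of the search is PSPACE-complete (Papadimitriou, Schäffer, and Yannakakis 1990; Fearnley and Savani 2015). Matroids lie at the other extreme. From any base of a matroid of rank $r$, at most $r$ best swaps lead to an optimum, even when the objective is a valuation in the sense of Dress and Wenzel (1992); see (Shioura 2022).

When the objective represents the preferences of a Decision Maker (DM), the best swap may be unknown. Regret-based elicitation asks queries until some option has a small worst-case loss (Boutilier et al. 2006). Benabbou et al. (2021a) apply this principle to the neighborhood of the current base. Later work treats submodular utilities (Benabbou et al. 2021b), other query strategies (Ellendula et al. 2025), and the number of comparisons needed for exact optimization (Cohen-Addad et al. 2025).

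Benabbou et al. (2021a) bound the number of queries, and the regret of the base held when their search stops. Neither bound limits the number of moves, since a move need not involve a query. Moreover, minimax regret depends on the set of options being compared (see, e.g., Anderson and Zachary 2022), and this set changes at each move. To our knowledge, the termination of the search has not been studied. We show that it can fail, that failure is PSPACE-hard to predict, and that it depends on the matroid. Of the three applications in that paper, committee selection always terminates, whereas spanning trees and scheduling may not.

The closest results on the positive side concern inexact steps. Oki and Sakaue (2024) prove that local errors accumulate additively in the greedy maximization of M♮-concave functions. Oki and Schwarcz (2025, Theorem 1.7) prove the corresponding robustness of swap-based search for additive weights. These results control the *global* regret, whereas the stopping test looks at the *local* regret. We show that the latter falls to $O(\log r)$ times the error of one move, and that this order is tight.

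We first recall the algorithm. We then prove the hardness result and identify the matroids on which the search is safe. Finally, we analyze two repairs: limiting the number of moves and loosening the test.

## Matroids, Regrets and Interactive Local Search

**Matroids.** Let $\mathcal M$ be a matroid of rank $r\ge1$ on a set $\mathcal S$ of $n$ elements, with set of bases $\mathcal B$ (Oxley 2006). A *swap* transforms a base $B$ into another base $B-e+f$. The set $N[B]$ consists of $B$ and the bases obtained from it by one swap.

A utility $w:\mathcal B\to\mathbb R$ is *additive* if $w(B)=\sum_{e\in B}w(e)$. It is a *valuation* if, for all $X,Y\in\mathcal B$ and $f\in Y\setminus X$, there is $u\in X\setminus Y$ such that $X-u+f$ and $Y+u-f$ are bases and

$$w(X)+w(Y)\le w(X-u+f)+w(Y+u-f).\tag{1}$$

Additive utilities are valuations, by symmetric exchange. Adding an additive function to a valuation gives a valuation.

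**Regrets.** Let $W$ be the nonempty compact set of utilities compatible with the DM's answers.

**Definition 1.** *For $B\in\mathcal X\subseteq\mathcal B$:*

$$MR(B,\mathcal X,W)=\max_{w\in W}\max_{X\in\mathcal X}\{w(X)-w(B)\},$$
$$MMR(\mathcal X,W)=\min_{B\in\mathcal X}MR(B,\mathcal X,W).$$

In an instance with *$p$ criteria*, $W$ initially consists of all convex combinations of $p$ additive functions. Max regrets are then attained at single criteria.

Throughout the paper, $\varepsilon=\delta/r$. The following is Algorithm 2 of (Benabbou et al. 2021a) in our notation.

**Algorithm 1: Interactive Local Search**

```
1  B ← initial base;
2  loop
3  |  while MMR(N[B], W) > ε do ask a query and update W;
4  |  if MR(B, N[B], W) ≤ ε then return B;
5  |  B ← a base B' ∈ N[B] minimizing MR(B', N[B], W);
6  end
```

We assume that line 3 always ends, as it does when each query compares a new pair of $N[B]$.

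For a fixed $w$, the *local regret* of $B$ is $\max_{X\in N[B]}w(X)-w(B)$. A move from $B$ to $B'\in N[B]$ has *gain* $w(B')-w(B)$ and *error* $\max_{X\in N[B]}w(X)-w(B')$. Since $W$ only shrinks, Algorithm 1 has the following property:

(★) *Every move made so far has error at most ε under every utility still in $W$.*

## Termination Is PSPACE-Complete

Give each element a score $s(e)$, and take the two criteria $C+s(e)$ and $C-s(e)$, where the constant $C$ makes both positive. In this section, gains are measured with $s$. Let $\gamma^+$ and $\gamma^-$ be the largest and smallest gains in $N[B]$. A base $B'\in N[B]$ of gain $\gamma$ satisfies

$$MR(B',N[B],W)=\max\{\gamma^+-\gamma,\ \gamma-\gamma^-\}=\rho+|\gamma-a|,\tag{2}$$

where $a=(\gamma^++\gamma^-)/2$ and $\rho=(\gamma^+-\gamma^-)/2$.

Line 5 thus selects the gain closest to $a$. Two extreme swaps that are never performed can therefore dictate which swap is performed, and this suffices to run a program.

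**Proposition 1.** *Given a spanning tree instance with two criteria, a tolerance δ and an initial tree, it is PSPACE-complete to decide whether Algorithm 1 (with lexicographic tie-breaking) stops without asking a query. Hardness holds for outerplanar multigraphs with integer criterion values $O(n)$, on which no query is ever asked and no tie occurs. On some such instances the algorithm stops after visiting $2^{\Omega(n)}$ distinct trees.*

*Proof.* Until the first query, the state of the algorithm is the current tree. Simulating at most $2^n$ moves therefore decides the problem in polynomial space.

*Programs.* Consider programs with lines $1,\dots,m$. Each line $j$ owns a bit $b_j$, initially 0, and execution starts at line 1. The possible instructions are listed below, with two numbers used later. All jumps stay in $\{1,\dots,m\}$, and the argument of `set` or `clear` must be a `test` line.

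| Line $j$ | Effect | $\alpha_j$ | $\beta_j$ |
|---|---|---|---|
| `halt` | stop | $0$ | $0$ |
| `goto` $k\ne j$ | jump to $k$ | $10(k-j)$ | $10(k-j)$ |
| `test` | jump to $(3+b_j)j$ | $10j-2$ | $30j$ |
| `set` $k$ | $b_k\gets1$, jump to $j-2k$ | $-20k-2$ | $-20k-2$ |
| `clear` $k$ | $b_k\gets0$, jump to $j+2k$ | $20k+2$ | $20k+2$ |

Halting is PSPACE-hard for these programs. Indeed, a space-bounded Turing machine becomes an ordinary Boolean program by using one variable per tape cell and a group of instructions per pair (state, head position). Rejection is replaced by an infinite loop. We may assume that each variable is tested by exactly one instruction: give each test its own copy, and let assignments update all copies.

Suppose the resulting program has $t$ instructions. Put instruction $i$ on line $3t+i$ if it is a test, and on line $20t(i+1)$ otherwise. Store each variable in the bit of its test line. Jumps from tests land in $(9t,16t]$, and jumps from assignments have length at most $8t$. The landing lines are thus distinct and unused. Fill them, and line 1, with the appropriate `goto` instructions. Fill the other lines up to $m=20t(t+2)$ with `halt`.

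*The instance.* Take a cycle with edges $x_1,\dots,x_m,u^+,u^-$. Join the ends of each $x_j$ by a parallel edge $z_j$, and by a path of two edges $f_j^0,f_j^1$ through a new vertex. Let $L=1000m$, $C=3L$, $\varepsilon=3L+3$, and

$$s(x_j)=-10j,\qquad s(u^\pm)=\pm L,$$
$$s(z_j)=-2L+\beta_j,\qquad s(f_j^c)=2L+\alpha_j+c(20j+2).$$

The configuration with current line $j$ and bits $b$ is represented by the tree

$$T(j,b)=\{u^+,u^-\}\cup\{x_k:k\ne j\}\cup\{f_k^{1-b_k}:1\le k\le m\}.$$

The search starts from $T(1,0)$. The next table lists all swaps from $T(j,b)$, with their gains. Here $k\ne j$, and $\approx$ means within $100m$.

| Inserted edge | Remove $x_k$ | Remove $u^+$ | Remove $u^-$ | Remove its twin |
|---|---|---|---|---|
| $x_j$ | $10(k-j)$ | $\approx -L$ | $\approx L$ | |
| $z_j$ | $\approx-2L$ | $\approx-3L$ | $\approx-L$ | |
| $f_j^{b_j}$ | $\approx2L$ | $\approx L$ | $\approx3L$ | $\pm(20j+2)$ |
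| $z_k$ | $\approx-2L$ | | | |
| $f_k^{b_k}$ | $\approx2L$ | | | $\pm(20k+2)$ |

The swap of gain $10(k-j)$ leads to $T(k,b)$. Exchanging the twins $f_k^0,f_k^1$ flips $b_k$, with gain $-(20k+2)$ if $b_k=0$ and $20k+2$ if $b_k=1$. The extreme gains are

$$\gamma^+=3L+\alpha_j+b_j(20j+2),\qquad\gamma^-=-3L+\beta_j.$$

In all cases below $|a|\le30m$, so gains close to a nonzero multiple of $L$ are never selected.

*The simulation.* Bits of non-test lines remain 0. We apply (2) to each type of line.

- Case `halt`: $a=0$ and $\rho=3L\le\varepsilon$, so the algorithm stops.
- Case `goto` $k$: $a=10(k-j)$ and $\rho=3L$, so the jump to $k$ is selected.
- Case `test` with $b_j=0$: $a=20j-1$ and $\rho=3L-10j-1$. The closest gain is $20j$, which is the jump to $3j$.
- Case `test` with $b_j=1$: $a=30j$ and $\rho=3L$, so the jump to $4j$ is selected.
- Case `set` $k$: $a=-20k-2$ and $\rho=3L$. If $b_k=0$, flipping $b_k$ has gain exactly $a$ and is selected. Once $b_k=1$, the closest gain is $-20k$, which is the jump to $j-2k$.
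- Case `clear` $k$: symmetric to the previous case.

Except on `halt` lines, the selected move is unique and has max regret at most $3L+2<\varepsilon$. The current tree has max regret $\rho+|a|\ge3L+8>\varepsilon$. Hence no query is asked, and the search stops exactly when the program halts.

*Long runs.* Use the test lines $k\in(3t,4t]$ as the bits of a binary counter. Put `set` $k$ on line $25t+k$ and `clear` $k$ on line $35t-k$. The landing lines are again distinct and unused. Fill them so that a bit found equal to 0 is set and control returns to the first bit, while a bit found equal to 1 is cleared and control passes to the next. Halt after clearing the last bit. This program has $39t$ lines and runs through all $2^t$ values, while $n=4m+2$. □

A terminating run on these instances never repeats a tree, so detecting cycles would not make the search polynomial. We now give a small instance that cycles.

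**Example 1.** Take a cycle $u_1,u_2,x_1,x_2$ and add $f_i$ parallel to $x_i$. Let $\delta=15$, so that $\varepsilon=5$, and use the following criteria:

| | $u_1$ | $u_2$ | $x_1$ | $x_2$ | $f_1$ | $f_2$ |
|---|---|---|---|---|---|---|
| $4+s$ | 1 | 7 | 5 | 3 | 7 | 1 |
| $4-s$ | 7 | 1 | 3 | 5 | 1 | 7 |

*Step 1:* From $B=\{u_1,u_2,x_2\}$, inserting $x_1$ gives gains $4,-2,2$, inserting $f_1$ gives $6,0,4$, and inserting $f_2$ gives $-2$. Thus $a=2$ and $\rho=4$. The minimax regret is 4, so no query is asked. The max regret of $B$ is 6, so the search moves to $\{u_1,u_2,x_1\}$.

*Step 2:* Exchanging the indices 1 and 2 exchanges the two criteria. By symmetry, the search moves back to $B$.

## Matroids on Which the Search Terminates

In these instances, one swap makes another, much more profitable swap feasible. Uniform matroids exclude this effect, and they are essentially the only ones that do.

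**Proposition 2.** *Consider additive utilities.*

*(i) If $\mathcal M$ is a direct sum of uniform matroids, Algorithm 1 stops after at most $r(n-r)$ moves.*

*(ii) Otherwise, it cycles without asking a query on some instance with three criteria on $\mathcal M\oplus\mathcal M\oplus\mathcal M$.*

*(iii) It also cycles on a scheduling instance with twelve jobs and three criteria.*

*Proof.* (i) Let $B_0,\dots,B_{T+1}$ be successive bases. Since the test fails at $B_T$, some $w$ admissible at that time gives $B_T$ a local regret above ε. We show by backward induction that the same $w$ does so for every $B_t$ with $t\le T$.

Let $B_{t+1}=B_t-e+f$, and let the swap to $B_{t+1}-e'+f'$ gain more than ε. If $e'=f$ or $f'=e$, this base lies in $N[B_t]$, contradicting (★). Hence $e'\in B_t$ and $f'\notin B_t$. They belong to the same uniform summand, so the swap is feasible from $B_t$ with the same gain. This completes the induction.

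By (★), all $T+1$ moves strictly increase $w$. Number the elements by nondecreasing weight. Each move increases the sum of the numbers in the base, and this sum ranges over an interval of length $r(n-r)$.

(ii) and (iii) A *gate* is the matroid on $\{e,f,x,z\}$ whose bases are all pairs except $\{x,f\}$. Call it *closed* in state $\{e,x\}$ and *open* in state $\{e,z\}$. Take the direct sum of three gates, indexed modulo 3, and define criterion $i$ as follows:

| | $e_k$ | $f_k$ | $x_k$ | $z_k$ |
|---|---|---|---|---|
| $k=i$ | $-10$ | $10$ | $0$ | $-1$ |
| $k=i+1$ | $20$ | $-20$ | $0$ | $2$ |
| $k=i+2$ | $20$ | $-20$ | $0$ | $-1$ |

Suppose each gate is open or closed. The best gain for criterion $i$ is 20 if gate $i$ is open, and 10 otherwise. A swap that inserts $f_k$ or removes $e_k$ loses at least 18 on each criterion $i\ne k$, so its max regret is at least 28. Every other swap opens or closes a gate.

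- If only gate $i$ is open, opening $i+1$, closing $i$ and opening $i+2$ have max regrets 18, 19 and 21.
- If exactly gates $i$ and $i+1$ are open, closing $i$, closing $i+1$ and opening $i+2$ have max regrets 19, 22 and 21.

In both cases the current base has max regret 20. With $\varepsilon=19$, the search follows a cycle of length six.

This cycle transfers to any matroid with an integer function $c$ on its elements whose $c$-maximum bases are exactly the sets $J\cup X$, where $J$ is fixed and $X$ is a base of the three gates. Extend the criteria by zero, add $100c$ and a large constant to each, and keep $\varepsilon=19$. A swap that decreases $c$ loses at least 60 on every criterion, so it plays no role.

For (ii), take a connected component of $\mathcal M$ that is not uniform. For some base $B$, the bipartite graph of feasible swaps in this component is not complete. This graph is connected, because the component is (Oxley 2006). It therefore contains an induced path $e,z,x,f$ with $e,x\in B$. Contracting $B-e-x$ and keeping these four elements gives a gate. In each copy of $\mathcal M$, let $c$ be 1 on $B-e-x$, 0 on the four elements, and $-1$ elsewhere.

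For (iii), give $x_i,f_i$ deadline $2i-1$ and $e_i,z_i$ deadline $2i$, and set $c=-i$ on these jobs, for $i=1,2,3$. The $c$-maximum bases contain two jobs from each gate. Such a set meets all deadlines exactly when it contains no pair $\{x_i,f_i\}$. □

## A Local Search with a Bounded Number of Moves

A search that cycles has nevertheless reached good bases. To quantify this, fix a valuation $w$ and define

$$G_k(B)=\max\{w(X)-w(B):X\in\mathcal B,\ |X\setminus B|\le k\},$$

and $g_k(B)=G_k(B)-G_{k-1}(B)$. Then $g_1(B)$ is the local regret of $B$, $G_r(B)$ is its global regret, and $g_k(B)=0$ for $k>r$.

View $g_1(B),\dots,g_r(B)$ as amounts of water in $r$ cups. The next result says that a move empties the fullest cup and then pours in an amount equal to its error. This is the game analyzed by Dietz and Sleator (1987).

**Proposition 3.** *For every valuation and every base $B$, we have $g_1(B)\ge g_2(B)\ge\dots\ge0$. If a move from $B$ to $B'\in N[B]$ has error η, then*

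$$g_k(B')=g_{k+1}(B)+a_k\quad(1\le k\le r),$$

*where $a_k\ge0$ and $\sum_k a_k=\eta$.*

*Proof.* We use a Lagrangian relaxation of the distance constraint. For $A\subseteq\mathcal S$ and $\theta\ge0$, the function $v_A(X)=w(X)-\theta|X\setminus A|$ is a valuation. Its maximum $h_A(\theta)$ is convex and piecewise linear in θ. Except at finitely many θ, all maximizers have the same value of $|X\setminus A|$. This value is $\kappa_A(\theta)=-h_A'(\theta)$, and it is nonincreasing in θ.

*Step 1: for $f\notin A$, we have $\kappa_A-1\le\kappa_{A+f}\le\kappa_A$ wherever both are defined.* Let $X$ maximize $v_A$ and $Y$ maximize $v_{A+f}$. The second function exceeds the first by θ on bases containing $f$, and equals it elsewhere.

If $f\in X$ or $f\notin Y$, then $X$ also maximizes $v_{A+f}$, and the claim follows. Otherwise, apply (1) to $v_A$. Since $v_A(Y+u-f)\le v_A(X)$, we get $v_A(X-u+f)\ge v_A(Y)$. Both bases contain $f$, so $X-u+f$ maximizes $v_{A+f}$. Hence $\kappa_{A+f}=|(X-u)\setminus A|$, and the claim follows again.

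Taking $A=B\cap B'$ gives $|\kappa_B-\kappa_{B'}|\le1$ for adjacent bases.

*Step 2: $G_k(B)=\int_0^\infty\min\{k,\kappa_B(\theta)\}\,d\theta$.* Let $\tau=\inf\{\theta>0:\kappa_B(\theta)\le k\}$. Since $h_B(\theta)=w(B)$ for large θ, the integral equals $k\tau+h_B(\tau)-w(B)$. Every base $X$ with $|X\setminus B|\le k$ satisfies $w(X)\le h_B(\tau)+k\tau$. It remains to attain equality.

A maximizer $X$ for θ slightly above τ is also a maximizer at τ, and $|X\setminus B|\le k$. If $\tau=0$, it attains equality. If $\tau>0$, a maximizer $Y$ for θ slightly below τ is also a maximizer at τ, and $|Y\setminus B|>k$. By (1), we can pass from $X$ to $Y$ by swaps through maximizers. One of them is at distance exactly $k$ from $B$, and it attains equality.

*Step 3.* By Step 2, $g_k(B)$ is the measure of $\{\theta:\kappa_B(\theta)\ge k\}$, so it is nonincreasing in $k$. Step 1 then gives $g_k(B')\ge g_{k+1}(B)$, that is, $a_k\ge0$. Finally,

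$$\sum_k a_k=G_r(B')-G_r(B)+g_1(B)=w(B)-w(B')+g_1(B)=\eta.\qquad\square$$

Let **Algorithm 2** be Algorithm 1, modified to return the current base after $2r-1$ moves if it has not stopped earlier.

**Proposition 4.** *Let $B_0,B_1,\dots$ be a walk whose moves have error at most ε under a valuation $w$.*

*(i) For $t\ge r$, the global regret of $B_t$ is at most $r\varepsilon$.*

*(ii) For $t\ge2r-1$, the local regret of $B_t$ is at most $(2+\ln r)\varepsilon$.*

*Consequently, if $W$ consists of valuations, Algorithm 2 returns a base $B$ with $MR(B,\mathcal B,W)\le\delta$ and $MR(B,N[B],W)\le(2+\ln r)\delta/r$.*

*Proof.* (i) By considering the last $r$ moves, we may assume $t=r$. Proposition 3 gives $g_1(B_i)\ge g_2(B_{i-1})\ge\dots\ge g_{i+1}(B_0)$. Therefore

$$w(B_r)-w(B_0)\ge\sum_{i=0}^{r-1}\big(g_1(B_i)-\varepsilon\big)\ge G_r(B_0)-r\varepsilon.$$

(ii) We use the standard averaging argument for cup games. By Proposition 3,

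$$G_k(B_{i+1})\le G_{k+1}(B_i)-g_1(B_i)+\varepsilon\le\tfrac{k}{k+1}G_{k+1}(B_i)+\varepsilon.$$

Divide by $k$ and chain these inequalities for $k=1,\dots,r-1$. This gives

$$g_1(B_t)\le\frac{G_r(B_{t-r+1})}{r}+\varepsilon\sum_{k=1}^{r-1}\frac1k.$$

The first term is at most ε by (i), and the harmonic sum is at most $1+\ln r$.

If Algorithm 2 stops at line 4, then $G_r(B)\le r\,g_1(B)\le\delta$ for every admissible $w$. Otherwise, (★) lets us apply (i) and (ii) to every admissible $w$. □

For additive utilities, part (i) is due to Oki and Schwarcz (2025), who prove it through an exchange theorem. It shows that $r$ moves suffice when only the global guarantee matters. Part (ii) appears to be new even in the additive case. Its logarithm cannot be removed, as the following example shows.

**Example 2.** Take a hub and one vertex for each $V\subseteq[m]=\{1,\dots,m\}$, so that spanning trees have $2^m$ edges. Join $V$ to the hub by a *spoke* of weight $|V|$. If $V\ne[m]$, let $q$ be its smallest missing element, and join $V$ to its *parent* $V+q$ by a *link* of weight $|V|+1$. The links form a tree rooted at $[m]$.

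Say that a spanning tree has *defect* at most $d$ if, for every $V$, its path from $V$ to the hub uses only weights at least $|V|-d$. Every edge incident to $V$ weighs at most $|V|+1$, so such a tree has local regret at most $d+1$.

*Ascent.* A *block* of dimension $d$ consists of the sets between a bottom $A\subseteq\{d+1,\dots,m\}$ and the top $A\cup[d]$. A partition into blocks defines a spanning tree: take the links inside each block and the spoke of its bottom. Start from the star of all spokes, whose blocks have dimension 0.

In phase $q=1,\dots,m$, merge one pair at a time the blocks with bottoms $A$ and $A+q$, for $A\subseteq\{q+1,\dots,m\}$. To do so, insert the link of $A\cup[q-1]$ and remove the spoke of $A+q$. The gain is $q-1$ and the defect is at most $q$, so the error is at most 2.

After phase $m$, the local regret is $m$. It is attained by replacing the spoke of $\emptyset$ with that of $[m]$. Make this move, which has error 0. The ascent thus has $2^m$ moves and removes each original spoke once.

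*Return.* By increasing $|V|$, replace the link of $V$ with its spoke. Each gain is $-1$ and the defect is at most 0, so each error is at most 2. This restores the star.

With $\varepsilon=2$, repeating this closed walk produces local regret $\frac\varepsilon2\log_2r$ infinitely often.

## Loosening the Stopping Test

Another repair is to keep line 3 unchanged and replace ε by $c\varepsilon$ in line 4, for some $c\ge1$. We call this the *$c$-loosened search*. For valuations, any base it returns has max regret at most $c\delta$, since $G_r\le rg_1$. Example 2 alone does not defeat this search, because its local regret is large only at certain times. With several utilities, it can be large at all times.

**Proposition 5.** *If $W$ consists of valuations and $c\ge2+\ln r$, the $c$-loosened search stops within $2r-1$ moves. Conversely, let $r=2^m+1$ and $1\le c<m/2$. There are a matroid of rank $r$ and a finite set of valuations on which, for some way of breaking ties, the search runs forever without asking a query.*

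*Proof.* The first statement follows from (★) and Proposition 4(ii).

For the second, let $\ell=2^m$ and $\varepsilon=2$. We first make the walk of Example 2 cyclically symmetric. Place a token on each edge of the star, and let each swap carry a token from the removed edge to the inserted one. The ascent moves each token once. Number the tokens in that order.

After the return, the tokens are permuted on the spokes. Three moves transpose the tokens of a vertex $V$ and its parent $P$: from the spoke of $V$ to their link, from the spoke of $P$ to that of $V$, and from the link to the spoke of $P$. These moves start from defects at most $0,0,1$ and have gains $1,-1,0$, so their errors are at most 2. Since the links form a tree, such transpositions can bring every token back to its initial position.

Now arrange the walk in rounds, in each of which the tokens act in order. The first round is the ascent. In each later round, one token makes the next move and the others stay put. Staying put has error at most 2, since the defect is then at most 1.

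Index the actions of one period by $t\in\mathbb Z_N$. Let element $t$ be a new copy of the edge held by the acting token just before action $t$, with the same weight. Copies of the same edge are parallel, and every edge has a copy. This defines a weighted graphic matroid on $\mathbb Z_N$. Before action $t$, the tokens hold the edges of

$$B_t=\{t,t+1,\dots,t+\ell-1\}.$$

Thus every move from $B_t$ to $B_{t+1}$ has error at most 2, and some $B_t$ has local regret $m$.

Extend the weight $w$ to all $\ell$-subsets of $\mathbb Z_N$ by

$$\hat w(X)=\max_Y\{w(Y)-K|X\setminus Y|\},$$

where $Y$ ranges over the bases of this graphic matroid. For large $K$, $\hat w$ equals $w$ on these bases and takes smaller values on all other sets. Errors and local regrets along the walk are therefore unchanged.

Moreover, $\hat w$ is a valuation of the uniform matroid. Indeed, valuations are the M-concave functions on 0–1 vectors, and M-concavity is preserved by sup-convolution and by restriction to a box (Murota 2003, Section 6.4). Here $w$ is convolved with the M-concave function $-\frac K2\|z\|_1$ on integer vectors of sum zero.

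Let $W$ contain the $N$ rotations of $\hat w$. Every move of the walk has error at most 2 under all of them, and every $B_t$ has local regret $m$ under one of them.

Finally, add two parallel elements $a,a'$ as a direct summand, on which these valuations do not depend. Add to $W$ two additive utilities: one gives 2 to $a'$, the other gives 3 to $a$, and both are zero elsewhere. Every base in $N[B_t+a]$ now has max regret at least 2 in this neighborhood, and $B_{t+1}+a$ attains 2. Hence no query is asked, and line 5 may select $B_{t+1}+a$. The loosened test always fails, because $m>2c$. □

For additive utilities, Example 1 with $\delta=12$ shows that no $c<3/2$ guarantees termination.

## Conclusion

With a positive tolerance, regret-based local search can simulate arbitrary space-bounded computations, even on spanning trees with two criteria. For additive utilities, direct sums of uniform matroids form the largest class closed under direct sums on which it always stops. Interrupting it after $2r-1$ moves preserves its guarantee on every matroid, for all valuations, and leaves a local max regret within a logarithmic factor of the original threshold.

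Two questions remain open. First, the smallest safe loosening factor is $\Theta(\log r)$ for valuations, but for additive utilities we only place it between $3/2$ and $2+\ln r$. Second, our results concern the worst case, and they do not say how often cycles arise on random or practical instances.

## References

[Anderson and Zachary 2022] Anderson, E., and Zachary, S. 2022. Minimax decision rules for planning under uncertainty. arXiv:2203.01420.

[Benabbou et al. 2021a] Benabbou, N.; Leroy, C.; Lust, T.; and Perny, P. 2021. Combining preference elicitation with local search and greedy search for matroid optimization. In *Proceedings of AAAI'21*.

[Benabbou et al. 2021b] Benabbou, N.; Leroy, C.; Lust, T.; and Perny, P. 2021. Interactive optimization of submodular functions under matroid constraints. In *Proceedings of ADT'21*, 307–322.

[Boutilier et al. 2006] Boutilier, C.; Patrascu, R.; Poupart, P.; and Schuurmans, D. 2006. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence* 170(8–9):686–713.

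[Cohen-Addad et al. 2025] Cohen-Addad, V., et al. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

[Dietz and Sleator 1987] Dietz, P., and Sleator, D. 1987. Two algorithms for maintaining order in a list. In *Proceedings of STOC'87*, 365–372.

[Dress and Wenzel 1992] Dress, A., and Wenzel, W. 1992. Valuated matroids. *Advances in Mathematics* 93(2):214–250.

[Ellendula et al. 2025] Ellendula, A. S.; Pujari, A. K.; Kumar, V.; and Kagita, V. R. 2025. Geometric preference elicitation for minimax regret optimization in uncertainty matroids. arXiv:2503.18668.

[Fearnley and Savani 2015] Fearnley, J., and Savani, R. 2015. The complexity of the simplex method. In *Proceedings of STOC'15*.

[Murota 2003] Murota, K. 2003. *Discrete Convex Analysis*. SIAM.

[Oki and Sakaue 2024] Oki, T., and Sakaue, S. 2024. No-regret M♮-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439.

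[Oki and Schwarcz 2025] Oki, T., and Schwarcz, T. 2025. Generalizing the multiple exchange property for matroid bases. arXiv:2511.16021.

[Oxley 2006] Oxley, J. G. 2006. *Matroid Theory*. Oxford University Press.

[Papadimitriou, Schäffer, and Yannakakis 1990] Papadimitriou, C. H.; Schäffer, A. A.; and Yannakakis, M. 1990. On the complexity of local search. In *Proceedings of STOC'90*.

[Shioura 2022] Shioura, A. 2022. M-convex function minimization under L1-distance constraint and its application to dock reallocation in bike-sharing system. *Mathematics of Operations Research* 47(2). Preliminary version: arXiv:1809.03126.
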